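# Sign balance and the limits of rescaling in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling algorithms for $Ax=0$, $x>0$ improve Goffin's condition measure by linear transformations. We ask how much conditioning is guaranteed by the sign patterns of the row space, which no rescaling changes. Suppose that $A$ has rank $m$, and that every nonzero vector of its row space is positive on at least a fraction $\alpha>0$ of its support. We show that some linear transformation raises the condition measure to $\Omega(m^{\alpha-1}/\log m)$. For every fixed $\alpha<1/2$, this exponent is best possible in the worst case. The proof rests on an $\ell_p$ version of Stiemke's theorem for $1\le p<1/(1-\alpha)$, whose optimal dimension-free constant we determine. On such matrices with integer entries and encoding size $L$, the algorithm of Dadush, Végh and Zambelli, run with a larger threshold, needs $\tilde O(m^{3-2\alpha}L)$ coordinate updates in place of $O(m^3L)$.

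## 1 Introduction

Consider the system

$$Ax=0,\qquad x>0, \tag{1}$$

where $A=[a_1,\dots,a_n]$ is a real $m\times n$ matrix of rank $m$ with nonzero columns. Dadush, Végh and Zambelli [5,6] solve (1) by coordinate descent, replacing $A$ by $TA$ for a nonsingular $T$ whenever progress is slow. The speed of descent is governed by Goffin's measure $|\rho_A|$, and the best value that rescaling can offer is

$$\rho_A^*:=\sup_{T\text{ nonsingular}}|\rho_{TA}|.$$

The volumetric argument of [5] shows that $\rho_A^*\ge 1/(11m)$ for every feasible system, and the order $1/m$ is correct when $n=m+1$. If the columns come in opposite pairs, John's theorem [14] gives $\rho^*_A\ge1/\sqrt m$. We ask what can be guaranteed between these two cases if one only counts signs. Define the *balance* of $A$ as

$$\alpha_A:=\min_{y\ne0}\frac{|\{j:a_j^{\mathsf T}y>0\}|}{|\{j:a_j^{\mathsf T}y\ne0\}|}\in[0,1/2].$$

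The balance is unchanged by $A\mapsto TA$ and by positive scalings of the columns, which are the two kinds of rescaling in [5]. Stiemke's theorem [21] says that (1) is feasible if and only if $\alpha_A>0$.

The answer is that the balance appears in the exponent: among matrices of balance at least a fixed $\alpha\in(0,1/2)$, the smallest value of $\rho_A^*$ is $m^{\alpha-1}$, up to logarithmic factors.

**Preliminaries.** We write $\mathcal L$ for the kernel of $A$ and $\mathcal L^\perp$ for its row space. We put $\hat v:=v/\|v\|$, and $z^+,z^-\ge0$ are the positive and negative parts of $z$. The all-ones vector is $\mathbf 1$, the unit vectors are $\boldsymbol e_j$, and $\tilde O$ hides powers of $\log n$. For a feasible system, Goffin's measure [12] is

$$|\rho_A|=\min_{\|v\|=1}\max_{j}\,(\hat a_j^{\mathsf T}v)^-.$$

The *depth* $d_A$ is the least fraction of the columns lying in an open halfspace $\{a:a^{\mathsf T}y>0\}$, $y\neq 0$. Clearly $d_A\le\alpha_A$. Suppose the columns are in general position, meaning that any $m$ of them are independent. Then a small perturbation of $y$ makes all zero entries of $A^{\mathsf T}y$ negative, so $d_A=\alpha_A$, and both equal the Tukey depth of the origin.

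For $0<\alpha\le1/2$ and $1\le p<1/(1-\alpha)$, set

$$\eta:=\frac1p-(1-\alpha)\in(0,\alpha],\qquad C(\alpha,p):=\frac{\sin(\pi p\alpha)}{\sin(\pi p(1-\alpha))}=\frac{\sin(\pi p\alpha)}{\sin(\pi p\eta)}.$$

We have $\pi p\eta\le\pi p\alpha\le\pi-\pi p\eta$, and $\sin t/t$ decreases on $(0,\pi)$. Hence

$$1\le C(\alpha,p)\le\alpha/\eta. \tag{2}$$

For $p\ge1/(1-\alpha)$ we set $C(\alpha,p):=\infty$.

**Coordinate descent.** Given $y=Ax$ and a column with $a_k^{\mathsf T}y<0$, the Dunagan–Vempala update [8] increases $x_k$ until $y$ is orthogonal to $a_k$. The new vector satisfies

$$y'=y-(\hat a_k^{\mathsf T}y)\hat a_k,\qquad \|y'\|^2=\big(1-(\hat a_k^{\mathsf T}\hat y)^2\big)\|y\|^2. \tag{3}$$

**Our results.** A solution of (1) is a system of positive weights under which $z^+$ and $z^-$ have the same $\ell_1$ norm for every $z\in\mathcal L^\perp$. In Section 2 we show that balance $\alpha$ gives a comparison of weighted $\ell_p$ norms for every $1\le p<1/(1-\alpha)$, with constant $C(\alpha,p)$. For $\alpha<1/2$, both the range and the constant are optimal. The bounds on $\rho_A^*$ follow.

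In Section 3 we use these weights to define a potential for Algorithm 1 of [5]. It allows a threshold of order $m^{\alpha-1}/\log m$ in place of $1/(11m)$. The algorithm never needs to compute the weights.

In Appendix B we prove a one-sided form of Forster's theorem. For a distribution of fixed depth $\alpha>0$, some rescaling makes a *random* column give the same expected rate of descent, up to logarithmic factors.

These results concern the power of rescaling. The resulting running time does not compete with the fastest general linear programming solvers, such as [13].

## 2 Balance and the condition measure

**Theorem 2.1.**

*(i) Let $0<\alpha\le\alpha_A$ and $1\le p<1/(1-\alpha)$. Then there is $w\in\mathbb R^n$, $w>0$, such that*

$$\sum_j w_j(z_j^+)^p\le C(\alpha,p)\sum_j w_j(z_j^-)^p\qquad\text{for all }z\in\mathcal L^\perp. \tag{4}$$

*(ii) Let $0<\alpha<1/2$, $p>1$ and $0<C'<C(\alpha,p)$. Then there is a matrix with $\alpha_A\ge d_A\ge\alpha$ for which no $w>0$ satisfies (4) with $C'$ in place of $C(\alpha,p)$.*

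Since $C(\alpha,1)=1$, the case $p=1$ of (i) is Stiemke's theorem. Part (ii) includes $p\ge1/(1-\alpha)$, where no dimension-free constant exists.

**Theorem 2.2.**

*(i) If $0<\alpha\le\alpha_A$, then there is a nonsingular $T$ with*

$$|\rho_{TA}|\ge\frac{m^{\alpha-1}}{e\,(2+\alpha\ln m)}.$$

*(ii) Fix $0<\alpha<1/2$. For all sufficiently large $m$ there is a matrix with $O(m\log^2m)$ columns such that $\alpha_A\ge d_A\ge\alpha$ and $\rho_A^*=O(m^{\alpha-1}\sqrt{\log m})$. The implied constants may depend on $\alpha$.*

We do not determine the exact power of the logarithm.

**Relation to previous work.** Belloni and Freund [1] and Brandenberg and König [2] interpolate between the two cases of John's theorem using a metric coefficient of asymmetry. Such a coefficient depends on the lengths of the columns, whereas $\alpha_A$ depends only on the oriented matroid. Goddyn, Tarsi and Zhang [11] studied a similar sign ratio, taken over cocircuits, in connection with flows.

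Forster's transform [10] makes the normalized columns isotropic, and it has been combined with update (3) in [7]. It controls $|\hat a_j^{\mathsf T}v|$, while (1) calls for control of the negative part. The papers [3,4] use this transform to obtain points of large depth. Our implication runs the other way, from depth to a metric bound.

The scheme of our proof, a test against stable random variables followed by a separation argument, comes from the change-of-density theorems of Nikishin [18], Rosenthal [19] and Maurey [17]. Here we use totally skewed variables and look only at their signs. The sign probability of a stable law is classical (see Zolotarev [22]). We are not aware of an earlier one-sided statement such as (4), or of an earlier bound on $\rho^*_A$ whose exponent depends on depth.

### 2.1 Analysis

For $1<p<2$, let $\xi_1,\xi_2,\dots$ be independent totally skewed $p$-stable variables, normalized by

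$$\mathbb E\,e^{-s\xi_i}=e^{s^p}\qquad(\operatorname{Re}s\ge0).$$

We use the following standard facts [20,22], in which $b_p:=(p-1)/\Gamma(2-p)\le1$.

- The variable $\xi_i$ has a density, and its support is $\mathbb R$.
- Its Lévy measure is carried by $(0,\infty)$ and gives mass $b_pt^{-p}$ to $(t,\infty)$.
- For $c>0$, the variable $X=\xi_1-c\xi_2$ satisfies $t^p\Pr(X>t)\to b_p$ and $t^p\Pr(X<-t)\to c^pb_p$ as $t\to\infty$.

We write $\xi$ for a vector of such variables of the appropriate length, and set $\phi_p(u):=\Pr(u^{\mathsf T}\xi>0)$. The following computation is carried out in Appendix A.

**Lemma 2.3.** *Let $1<p<2$, $u\ne0$, $P=\|u^+\|_p^p$ and $N=\|u^-\|_p^p$.*

*(i) If $1-1/p<\beta\le1/2$, then $\phi_p(u)-\beta$ has the same sign as $C(\beta,p)N-P$.*

*(ii) $\displaystyle 1-\frac1p\le\phi_p(u)\le1-\frac1p+\frac{2N}{P+N}$.*

The balance enters only through the next lemma.

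**Lemma 2.4.** *Let $1<p<2$ and $\alpha\le\alpha_A$. Let $Y$ be a nonzero matrix with $m$ columns, and let $S=\{j:Ya_j\ne0\}$. Then*

$$\sum_{j\in S}\big(\phi_p(Ya_j)-\alpha\big)\ge0,$$

*and the inequality is strict if $\alpha<1/2$.*

*Proof.* The set $S$ is nonempty because $A$ has rank $m$. The random vector $z=A^{\mathsf T}Y^{\mathsf T}\xi$ lies in $\mathcal L^\perp$ and has entries $z_j=(Ya_j)^{\mathsf T}\xi$. Almost surely its support is $S$, so it has at least $\alpha|S|$ positive entries. Taking expectations gives the inequality.

Now take $g$ such that $A^{\mathsf T}Y^{\mathsf T}g$ has support $S$. After replacing $g$ by $-g$ if necessary, at least $|S|/2$ entries are positive. This persists in a neighbourhood of $g$, which $\xi$ hits with positive probability. Hence the inequality is strict when $\alpha<1/2$. ∎

**Proof of Theorem 2.1(i).** For $p=1$, take a solution of (1).

Suppose next that $\alpha=1/2$. Then $\sum_j\operatorname{sign}(a_j^{\mathsf T}y)=0$ for every $y$. Given $k$, choose $y$ orthogonal to $a_k$ but to no column outside the line $\mathbb Ra_k$. Comparing $y+ta_k$ with $y-ta_k$ for small $t>0$ shows that the two rays of this line contain equally many columns. Thus $w_j=\|a_j\|^{-p}$ gives (4) with equality.

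It remains to treat $p>1$ and $\alpha<1/2$. Write $C=C(\alpha,p)$ and $F(z)_j=(z_j^+)^p-C(z_j^-)^p$. The set

$$\mathcal F:=\operatorname{conv}\{F(A^{\mathsf T}y):\|y\|=1\}$$

is compact and convex. We claim that it contains no nonnegative vector.

Suppose that $f=\sum_i\lambda_iF(A^{\mathsf T}y^i)\ge0$ is such a convex combination. Let $Y$ have rows $\lambda_i^{1/p}(y^i)^{\mathsf T}$. Then

$$0\le f_j=\|(Ya_j)^+\|_p^p-C\|(Ya_j)^-\|_p^p.$$

By Lemma 2.3(i), $\phi_p(Ya_j)\le\alpha$ whenever $Ya_j\ne0$. This contradicts the strict inequality in Lemma 2.4.

Strict separation of $\mathcal F$ from $\mathbb R^n_+$ now gives $w\ge0$ with $\max_{f\in\mathcal F}w^{\mathsf T}f<0$. A small perturbation makes $w>0$, and (4) follows by homogeneity. ∎

Call $w>0$ *$(p,K)$-balancing* if

$$\sum_jw_j|z_j|^p\le K\sum_jw_j(z_j^-)^p\qquad\text{for all }z\in\mathcal L^\perp. \tag{5}$$

Thus (4) is (5) with $K=1+C(\alpha,p)$.

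**Proof of Theorem 2.2(i).** Choose $p$ so that $\eta=\alpha/(1+\alpha\ln m)$. Then $1\le p<2$. By Theorem 2.1(i) and (2), there are $(p,K)$-balancing weights $w$ with $K=2+\alpha\ln m$.

Lewis's theorem [15] states that, for nonzero vectors $c_j$ spanning $\mathbb R^m$ and $1\le p<\infty$, some nonsingular $T$ satisfies

$$\sum_j\|Tc_j\|^{p-2}(Tc_j)(Tc_j)^{\mathsf T}=I.$$

Apply it to $c_j=w_j^{1/p}a_j$, and put $g_j=Ta_j$ and $\tau_j=w_j\|g_j\|^p$. Then $\sum_j\tau_j\hat g_j\hat g_j^{\mathsf T}=I$, and taking traces gives $\sum_j\tau_j=m$.

For a unit vector $v$, put $t_j=\hat g_j^{\mathsf T}v\in[-1,1]$. Applying (5) to $z=A^{\mathsf T}T^{\mathsf T}v$, we obtain

$$1=\sum_j\tau_jt_j^2\le\sum_j\tau_j|t_j|^p\le K\sum_j\tau_j(t_j^-)^p\le Km\max_j(t_j^-)^p.$$

Hence $|\rho_{TA}|\ge(Km)^{-1/p}\ge m^{\alpha-1}m^{-\eta}/K$. Finally, $m^{\eta}\le e$. ∎

The same bound is reached by scaling columns, as in Algorithm 2 of [5]. With $D=\operatorname{diag}(\sqrt{\tau_j}/\|g_j\|)$, the matrix $U=TAD$ has orthonormal rows. The orthogonal projection onto the row space of $AD$ is therefore $U^{\mathsf T}U$. Its normalized columns are the images of the $\hat g_j$ under the isometry $U^{\mathsf T}$.

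### 2.2 Tightness

Stable laws also provide the extremal matrices. We discretize them as follows.

**Lemma 2.5.** *Let $\mu$ be a probability measure on $\mathbb R^m\setminus\{0\}$ giving mass at least $\beta$ to every open halfspace through the origin. Let $0<2\gamma<\beta$ and $\mu(E)\ge1-\gamma$. Then some matrix with $O(m/\gamma^2)$ columns, all in $E$, has depth at least $\beta-2\gamma$.*

*Proof.* After conditioning on $E$, every such halfspace has mass at least $\beta-\gamma$. These halfspaces have VC dimension $m$. With positive probability, a sample of size $O(m/\gamma^2)$ therefore approximates all their masses to within $\gamma$ [16]. ∎

**Proof of Theorem 2.2(ii).** Put $\gamma=1/\ln m$ and define $p$ by $1-1/p=\alpha+2\gamma$. For large $m$, this $p$ stays in a compact subinterval of $(1,2)$. Let $\mu$ be the law of $\xi\in\mathbb R^m$. By Lemma 2.3(ii), every open halfspace through the origin has mass at least $\alpha+2\gamma$.

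Set $h=3(\ln m)^{1-1/p}$. Markov's inequality with $s=(\ln m)^{1/p}$ gives

$$\Pr(\xi_1\le-h)\le e^{s^p-sh}=m^{-2}.$$

For the upper tail, fix $t\ge1$ and write $\xi_1=\xi'+J$. Here $J\geq 0$ is the compound Poisson part made of the jumps larger than $t$, and $\xi'$ is independent of $J$. These jumps have rate $\lambda=b_pt^{-p}\le1$. Thus $\mathbb Ee^{-J}\ge1/e$, so that $\mathbb Ee^{-\xi'}\le e^2$ and $\Pr(\xi'\le-3)\le1/e$. Consequently,

$$\Pr(\xi_1>t-3)\ge(1-1/e)(1-e^{-\lambda})\ge b_pt^{-p}/3.$$

Take $t=\big(b_pm/(3\ln(2/\gamma))\big)^{1/p}$ and $R=t-3$. The set

$$E=\{a\in\mathbb R^m:\ \text{all entries of }a\text{ exceed }-h,\text{ and some entry exceeds }R\}$$

has mass at least $1-1/m-\gamma/2\ge1-\gamma$. Moreover,

$$h=O(\ln^\alpha m),\qquad R=\Omega(m^{1-\alpha}/\ln\ln m). \tag{6}$$

Lemma 2.5 gives a matrix $A$ with $d_A\ge\alpha$ and $O(m\log^2m)$ columns, all in $E$.

Let $T$ be any nonsingular matrix, and put $g_j=Ta_j$. Choose $k$ with $\|g_k\|$ smallest, and a row $i$ with $A_{ik}>R$. The vector $y=T^{-\mathsf T}\boldsymbol e_i$ satisfies $g_j^{\mathsf T}y=A_{ij}$ for all $j$. In particular $\|y\|\,\|g_k\|>R$. For every $j$ it follows that

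$$\hat g_j^{\mathsf T}\hat y=\frac{A_{ij}}{\|g_j\|\,\|y\|}\ge-\frac hR.$$

Thus $\rho_A^*\le h/R$. Since $\alpha<1/2$, the claim follows from (6). ∎

The obstruction applies to the descent itself. Start at the unit vector $\hat y$ just constructed, and perform $t$ updates on any columns of $TA$. By (3), the squares of the step lengths sum to at most one. So the inner product of the iterate with $\hat y$ remains at least $1-(h/R)\sqrt t$. For every fixed $T$, halving the norm from this starting point therefore takes $\Omega(m^{2-2\alpha}/\log m)$ updates.

**Proof of Theorem 2.1(ii).** It suffices to find a matrix with $d_A\ge\alpha$ in which every column satisfies

$$\|a_j^+\|_p^p>C'\|a_j^-\|_p^p. \tag{7}$$

Indeed, summing (4) with constant $C'$ over the rows $z$ of $A$ would then give a contradiction.

If $p>1/(1-\alpha)$, use the matrices of the preceding proof. By (6), their columns satisfy $\|a_j^+\|_p^p\ge m^{p(1-\alpha)-o(1)}$ and $\|a_j^-\|_p^p\le m^{1+o(1)}$. So (7) holds for large $m$.

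Now let $1<p\le1/(1-\alpha)$. As $\beta$ decreases to $\alpha$, the value $C(\beta,p)$ tends to $C(\alpha,p)$, also when the latter is infinite. Choose $\beta\in(\alpha,1/2)$ with $C:=C(\beta,p)>C'$. Let $a=\xi-C^{-1/p}\xi'$, where $\xi'$ is an independent copy of $\xi\in\mathbb R^m$.

For $y\ne0$ we have $\Pr(a^{\mathsf T}y>0)=\phi_p(u)$ with $u=(y,-C^{-1/p}y)$. By (2),

$$C\|u^-\|_p^p-\|u^+\|_p^p=(C-1/C)\|y^-\|_p^p\ge0.$$

Lemma 2.3(i) shows that every open halfspace through the origin has probability at least $\beta$.

If $X_i\ge0$ are independent and identically distributed with $t\Pr(X_i>t)\to b>0$, then $\sum_{i\le m}X_i/(m\ln m)\to b$ in probability [9, §VII.7]. Applied to the entries of $a$, this gives

$$\frac{\|a^+\|_p^p}{m\ln m}\to b_p,\qquad\frac{\|a^-\|_p^p}{m\ln m}\to\frac{b_p}{C}.$$

Hence $a$ satisfies (7) with probability tending to one. For large $m$, Lemma 2.5 with $\gamma=(\beta-\alpha)/2$ gives the required matrix. ∎

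## 3 Coordinate descent with a larger threshold

In this section $A$ is integral with encoding size $L$. We let $\Delta\le2^L$ be the largest absolute value of an $m\times m$ minor. The algorithm below is Algorithm 1 of [5], with the threshold left as a parameter. Its infeasibility tests are omitted, since we assume $\alpha_A>0$.

> **Algorithm 1($\varepsilon$)**
>
> Set $x:=\mathbf 1$, $y:=Ax$ and $\delta:=\min_j\|(AA^{\mathsf T})^{-1}a_j\|^{-1}$.
>
> **While** $\|y\|\ge\delta$, choose $k$ minimizing $\hat a_k^{\mathsf T}\hat y$.
>
> - If $\hat a_k^{\mathsf T}\hat y<-\varepsilon$, **update**: $x:=x-\dfrac{a_k^{\mathsf T}y}{\|a_k\|^2}\boldsymbol e_k$ and $y:=y-(\hat a_k^{\mathsf T}y)\hat a_k$.
> - Otherwise, **rescale**: $A:=(I+\hat y\hat y^{\mathsf T})A$ and $y:=2y$.
>
> **Return** the orthogonal projection of $x$ onto $\mathcal L$.

**Theorem 3.1.** *Let $A$ be integral, $m\ge3$, $0<\alpha\le\alpha_A$, and*

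$$0<\varepsilon\le\frac{m^{\alpha-1}}{300\ln m}.$$

*Then Algorithm 1($\varepsilon$) returns a solution of (1) after $O(mL\log m\log n)$ rescalings and $O(\varepsilon^{-2}mL\log m\log n)$ updates. For the largest permitted $\varepsilon$, it performs $\tilde O(m^{3-2\alpha}L)$ updates and $\tilde O((m^{3-2\alpha}n+mn^2)L)$ arithmetic operations.*

The corresponding bounds in [5] are $O(m^3L)$ updates and $O((m^3n+mn^2)L)$ operations. The journal version [6] also gives bounds in terms of $\log|\rho_A|^{-1}$. We do not claim such a refinement of Theorem 3.1.

### 3.1 Analysis

In place of the volume of $\operatorname{conv}(\hat A)\cap-\operatorname{conv}(\hat A)$, we use the ratio that Lewis maximizes in [15], taken with balancing weights:

$$\Phi(A):=\frac{\det(AA^{\mathsf T})^{1/2}}{W(A)^{m/p}},\qquad W(A):=\sum_jw_j\|a_j\|^p.$$

A rescaling preserves $\mathcal L^\perp$, so the same weights remain balancing throughout the algorithm.

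**Lemma 3.2.** *Let $1\le p\le2$, let $w$ be $(p,K)$-balancing, and let $\varepsilon^p\le1/(6Km)$. If $\|v\|=1$ and $\hat a_j^{\mathsf T}v\ge-\varepsilon$ for all $j$, then $A'=(I+vv^{\mathsf T})A$ satisfies $\Phi(A')\ge\frac32\Phi(A)$.*

*Proof.* Put $t_j=\hat a_j^{\mathsf T}v$. Since $p\le2$ and $|t_j|\le1$,

$$\|a_j'\|^p=\|a_j\|^p(1+3t_j^2)^{p/2}\le\|a_j\|^p+\tfrac{3p}2|a_j^{\mathsf T}v|^p.$$

By (5), we have $\sum_jw_j|a_j^{\mathsf T}v|^p\le K\varepsilon^pW(A)$. Therefore the denominator of $\Phi$ grows by a factor of at most

$$\big(1+\tfrac{3p}2K\varepsilon^p\big)^{m/p}\le e^{1/4}<4/3.$$

The numerator doubles. ∎

To bound the initial potential we need weights that are not too spread out. This costs a weaker constant than in Theorem 2.1. The proof is in Appendix A.

**Proposition 3.3.** *Let $A$ be integral, $0<\alpha\le\alpha_A$ and $1<p<1/(1-\alpha)$. Then there are $(p,16/\eta)$-balancing weights $w\ge\mathbf 1$ with*

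$$\ln(\mathbf 1^{\mathsf T}w)=O\big(\eta^{-1}\log n\,\log(m\Delta/\eta)\big).$$

**Proof of Theorem 3.1.** *Correctness.* The algorithm maintains $y=Ax$ and $x\ge\mathbf 1$. Let $A_0$ be the input matrix. A rescaling never shortens a vector, so $\|A_0x\|\le\|y\|<\delta$ at termination. The projection subtracts $A_0^{\mathsf T}(A_0A_0^{\mathsf T})^{-1}A_0x$ from $x$. By the definition of $\delta$, every entry of this vector has absolute value less than one. The output is therefore positive.

*Choice of weights.* If $\alpha\le1/\ln m$, then $\varepsilon\le1/(12m)$. Take $p=1$ and $K=2$, and let $w$ be a vertex of $\{w:Aw=0,\ w\ge\mathbf 1\}$. Its entries are at most $2^{O(L)}$.

If $\alpha>1/\ln m$, choose $p$ so that $\eta=1/\ln m$, and take $w$ from Proposition 3.3 with $K=16\ln m$. Then

$$(6Km)^{-1/p}\ge\frac{m^{\alpha-1}}{96e\ln m}\ge\varepsilon.$$

In both cases Lemma 3.2 applies to every rescaling, $w\ge\mathbf 1$, and $\ln(\mathbf 1^{\mathsf T}w)=O(L\log m\log n)$.

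*Termination.* Since $p\le2$ and $w\ge\mathbf 1$, we always have

$$\det(AA^{\mathsf T})^{1/2}\le\|A\|_F^m\le W(A)^{m/p},$$

that is, $\Phi\le1$. Initially $\det(AA^{\mathsf T})\ge1$ and $\|a_j\|\le2^L$, so $\Phi\ge(2^L\,\mathbf 1^{\mathsf T}w)^{-m}$. The number $r$ of rescalings is thus $O(mL\log m\log n)$.

Initially $\|y\|\le2^{O(L)}$, and $\delta\ge2^{-O(L)}$ by Cramer's rule. Each rescaling doubles $\|y\|$, and each update multiplies $\|y\|^2$ by at most $1-\varepsilon^2$. Hence there are $O(\varepsilon^{-2}(r+L))$ updates.

As in [5], we maintain $A^{\mathsf T}A$ and $A^{\mathsf T}y$. After $O(mn^2)$ preprocessing, an update costs $O(n)$ operations and a rescaling costs $O(n^2)$. ∎

**Refinements.**

(a) The balance need not be known. Interleave the runs with $\varepsilon=2^{-k}$ for $1\le k\le\log_2(600m\ln m)$, and stop when one of them returns. The correctness argument holds for every threshold. One of these thresholds is permitted for $\alpha=\alpha_A$ and is within a factor two of the largest permitted value. The overhead is a factor $O(\log m)$.

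(b) Take any integral matrix in general position, and multiply its columns by independent uniform signs. The hyperplanes $a_j^\perp$ cut space into at most $2(en/m)^m$ open cells, and the balance is attained in one of them. By Hoeffding's inequality and a union bound,

$$\alpha_A\ge\frac12-\sqrt{(m/n)\ln(en/m)}$$

with probability at least $1-2(en/m)^{-m}$. For $n\ge m\ln^3m$, Theorem 3.1 then gives $\tilde O(m^2L)$ updates, whatever matrix we started from.

## A Proofs of technical lemmas

**Proof of Lemma 2.3.** Put $\theta=\pi-\pi p/2\in(0,\pi/2)$ and $\zeta=Pe^{i\theta}+Ne^{-i\theta}$. For $t>0$, independence gives

$$\mathbb E\,e^{it\,u^{\mathsf T}\xi}=\exp\big(t^p(Pe^{-i\pi p/2}+Ne^{i\pi p/2})\big)=e^{-t^p\zeta}.$$

Since $\operatorname{Re}\zeta>0$, Fourier inversion and the substitution $s=t^p$ yield

$$\phi_p(u)=\frac12+\frac1{\pi p}\int_0^\infty\operatorname{Im}e^{-s\zeta}\,\frac{ds}s=\frac12-\frac{\arg\zeta}{\pi p}. \tag{8}$$

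For (i), let $\psi=\pi p(1/2-\beta)\in[0,\theta)$. By (8), $\phi_p(u)-\beta$ has the sign of $\psi-\arg\zeta$. This difference lies in $(-\pi,\pi)$, so its sign is that of

$$-\operatorname{Im}(\zeta e^{-i\psi})=N\sin(\theta+\psi)-P\sin(\theta-\psi)=N\sin(\pi p\beta)-P\sin(\pi p(1-\beta)).$$

Dividing by $\sin(\pi p(1-\beta))>0$ proves (i).

For (ii), we have $\arg\zeta\le\theta$, with equality exactly when $N=0$. This gives the lower bound, and also the upper bound when $N=0$. The upper bound is trivial when $N\ge P$.

If $0<N<P$, then (8) shows that $\beta:=\phi_p(u)$ lies in $(1-1/p,1/2)$. By (i) and (2),

$$\frac PN=C(\beta,p)\le\frac{\beta}{\beta-(1-1/p)}.$$

Hence $\beta-(1-1/p)\le N/(2P)\le N/(P+N)$. ∎

**Proof of Proposition 3.3.** Set

$$K=16/\eta,\qquad G=3Km\Delta,\qquad s_0=\lceil8\eta^{-1}\ln n\rceil,\qquad B=nG^{2s_0}.$$

It suffices to show that $\mathcal W=\{w\ge\mathbf 1:\mathbf 1^{\mathsf T}w\le n+B\}$ contains $(p,K)$-balancing weights. Suppose it does not.

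*Step 1: duality.* Put $F(z)_j=|z_j|^p-K(z_j^-)^p$ and $\mathcal F=\operatorname{conv}\{F(A^{\mathsf T}y):\|y\|=1\}$. By the minimax theorem, some $f\in\mathcal F$ has $w^{\mathsf T}f>0$ for all $w\in\mathcal W$. As in the proof of Theorem 2.1(i), there is a nonzero matrix $Y$ such that the vectors $u_j=Ya_j$ satisfy

$$f_j=\|u_j\|_p^p-K\|u_j^-\|_p^p.$$

Scale $Y$ and $f$ so that $\max_j\|u_j\|_p=1$. Taking $w=\mathbf 1+B\boldsymbol e_j$ gives $n+Bf_j>0$. Thus

$$K\|u_j^-\|_p^p\le\|u_j\|_p^p+G^{-2s_0}\qquad\text{for all }j. \tag{9}$$

*Step 2: a range of lengths containing few columns.* Let $n_s=|\{j:\|u_j\|_p\ge G^{-s}\}|$. We have $n_0\ge1$ and $(1+\eta/4)^{s_0}\ge n$. So some integer $0\le s<s_0$ satisfies $n_{s+1}\le(1+\eta/4)n_s$.

Call $j$ *long* if $\|u_j\|_p\ge G^{-s}$, *short* if $\|u_j\|_p<G^{-s-1}$, and *intermediate* otherwise. There are $n_s\ge1$ long indices and at most $\eta n_s/4$ intermediate ones. Since $p<2$, inequality (9) gives

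$$\|u_j^-\|_p\le(2/K)^{1/p}\|u_j\|_p\qquad\text{for long }j. \tag{10}$$

*Step 3: removing the short columns.* Choose a maximal independent set $\{a_i:i\in I\}$ of short columns, and extend it by other columns to a basis of $\mathbb R^m$. Let $H$ be the linear map that sends $a_i$ to zero for $i\in I$ and fixes the other basis vectors. Put $u_j'=YHa_j$. Then $u'_j=0$ for every short $j$.

By Cramer's rule, $a_j-Ha_j=\sum_{i\in I}c_{ij}a_i$ with $|c_{ij}|\le\Delta$. For long $j$ it follows that

$$\|u_j'-u_j\|_p\le m\Delta G^{-s-1}\le\frac{\|u_j\|_p}{3K}\le\frac16\Big(\frac2K\Big)^{1/p}\|u_j\|_p.$$

In particular $u_j'\ne0$, and together with (10) we obtain

$$\frac{\|(u_j')^-\|_p^p}{\|u_j'\|_p^p}\le\Big(\frac{7/6}{5/6}\Big)^p\frac2K\le\frac4K=\frac\eta4.$$

Lemma 2.3(ii) now gives $\phi_p(u_j')\le1-1/p+\eta/2=\alpha-\eta/2$ for every long $j$. Each intermediate index contributes at most one to the sum below, so

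$$\sum_{j:\,u_j'\ne0}\big(\phi_p(u_j')-\alpha\big)\le-\frac{\eta n_s}2+\frac{\eta n_s}4<0.$$

This contradicts Lemma 2.4 for the matrix $YH$. ∎

## B Choosing the column at random

Theorem 2.2(i) guarantees one good column in each direction. Under the stronger assumption of large depth, we can bound an average over the original distribution of columns. No general position assumption is needed.

**Theorem B.1.** *Let $\mu$ be a Borel probability measure on $\mathbb R^m\setminus\{0\}$ giving mass at least $\alpha>0$ to every open halfspace through the origin. Let $1<p<1/(1-\alpha)$ and $\eta=1/p-(1-\alpha)$. Then there is a nonsingular $T$ such that*

$$\int\left(\frac{(v^{\mathsf T}Ta)^-}{\|Ta\|}\right)^pd\mu(a)\ge\frac\eta{3m}\qquad\text{for every unit vector }v.$$

*Proof.* Note that $\alpha\le1/2$, so $p<2$. Suppose that no such $T$ exists, and write $\|a\|_Q=(a^{\mathsf T}Qa)^{1/2}$. Taking $T=Q^{1/2}$ and $u=Tv$ shows that, for every $Q\succ0$, the set

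$$U(Q):=\left\{u:\ u^{\mathsf T}Q^{-1}u=1,\ \int\left(\frac{(a^{\mathsf T}u)^-}{\|a\|_Q}\right)^pd\mu(a)\le\frac\eta{3m}\right\}$$

is nonempty. The integrand is at most one by Cauchy–Schwarz. By dominated convergence, $U$ has a closed graph.

For $0<\tau<1/m$, consider the correspondence

$$Q\mapsto\tau I+(1-m\tau)\operatorname{conv}\{\hat u\hat u^{\mathsf T}:u\in U(Q)\}$$

on the compact convex set $\{Q\succeq\tau I:\operatorname{tr}Q=1\}$. It maps this set into itself, has nonempty convex values, and has a closed graph. Kakutani's fixed point theorem and Carathéodory's theorem give

$$Q=\tau I+\sum_{i=1}^{m^2}\lambda_iu_iu_i^{\mathsf T},\qquad\lambda_i\ge0,\quad u_i\in U(Q).$$

Multiplying by $Q^{-1}$ and taking traces shows that $\sum_i\lambda_i\le m$.

Let $Y$ have rows $\lambda_i^{1/p}u_i^{\mathsf T}$. Since $|a^{\mathsf T}u_i|\le\|a\|_Q$ and $p<2$, every $a\ne0$ satisfies

$$1-\frac{\tau\|a\|^2}{\|a\|_Q^2}=\sum_i\lambda_i\frac{(a^{\mathsf T}u_i)^2}{\|a\|_Q^2}\le\frac{\|Ya\|_p^p}{\|a\|_Q^p}\le m. \tag{11}$$

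The definition of $U(Q)$ also gives

$$\int\frac{\|(Ya)^-\|_p^p}{\|a\|_Q^p}\,d\mu(a)\le\frac\eta3. \tag{12}$$

As $Q\preceq I$, we have $\|u_i\|\le1$, so $Y$ is bounded independently of $\tau$. Let $\tau\to0$ along a sequence for which $Q\to Q_0$ and $Y\to Y_0$. The set $S=\{a:\|a\|_{Q_0}>0\}$ is nonempty because $\operatorname{tr}Q_0=1$. By (11), $Y_0a=0$ outside $S$, while $\|Y_0a\|_p\ge\|a\|_{Q_0}$ on $S$. Fatou's lemma and (12) give

$$\int_S\frac{\|(Y_0a)^-\|_p^p}{\|Y_0a\|_p^p}\,d\mu(a)\le\frac\eta3.$$

Since $Y_0\ne0$, the vector $y=Y_0^{\mathsf T}\xi$ is almost surely nonzero. By Fubini's theorem and Lemma 2.3(ii),

$$\alpha\le\mathbb E\,\mu\{a:a^{\mathsf T}y>0\}=\int_S\phi_p(Y_0a)\,d\mu(a)\le1-\frac1p+\frac{2\eta}3=\alpha-\frac\eta3,$$

a contradiction. ∎

Suppose that $m\ge3$ and $\alpha>1/\ln m$, and take $\eta=1/\ln m$. Draw $a$ from $\mu$ and perform update (3) with the column $Ta$, doing nothing if $(Ta)^{\mathsf T}y\ge0$. Since $p<2$, Theorem B.1 and Jensen's inequality give, for every $y$,

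$$\mathbb E\|y'\|^2\le\left(1-\frac{m^{2\alpha-2}}{(3e\ln m)^2}\right)\|y\|^2.$$

For fixed $\alpha<1/2$, the matrices of Theorem 2.2(ii) show that the exponent $2\alpha-2$ cannot be improved. They also show that Theorem B.1 has no analogue of order $1/m$ for $p>1/(1-\alpha)$. The proof of Theorem B.1 establishes existence only, and we leave open whether such a transformation can be computed in polynomial time.
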